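# PER-PLAYER COMPLEXITY OF HIERARCHICAL MONOTONE NASH GAMES WITH NONSMOOTH PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Nash game played over the equilibrium set of another Nash game. Both games are monotone, the strategy sets are compact and convex, and each payoff contains a nonsmooth convex term in the player's own variables, known only through values and subgradients. Lampariello, Sagratella and Sasso reach accuracy $\delta$ in the Minty gaps of both levels with $\mathcal O(\delta^{-4})$ evaluations per player. When the smooth part of the lower-level operator is Lipschitz continuous, we reach it in $\mathcal O(\delta^{-2})$ iterations. In total, a lower-level player with $n$ variables computes $\mathcal O(\delta^{-2})$ gradients, $\mathcal O(\delta^{-2}+n\ln^2(1/\delta))$ values and only $\mathcal O(n\ln^2(1/\delta))$ subgradients. No proximal oracle or error bound is needed. For given diameter, Lipschitz and operator bounds, the counts do not depend on the number of players. In this Lipschitz setting, with at most $N\ge3$ lower-level players of at most $n$ variables each, the optimal deterministic number of evaluations per player is $\min\{Nn,\ \delta^{-2}+n,\ \delta^{-4}\}$, up to a factor $\mathcal O(\ln^2(1/\delta))$. All bounds count evaluations, not arithmetic operations.

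**Key words.** Generalized Nash Equilibrium Problems, Hierarchical Variational Inequalities, Cutting Planes, Oracle Complexity

**MSC codes.** 90C33, 90C25, 90C60, 65K15, 91A65

## 1. Introduction

We consider a Generalized Nash Equilibrium Problem (GNEP) in which upper-level players choose among the equilibria of a lower-level Nash Equilibrium Problem (NEP). Each objective is a smooth coupling term plus a private nonsmooth convex term. For this model, Lampariello, Sagratella and Sasso [7] analyze an averaged projected Tikhonov method. Their main complexity result [7, Theorems 5.2 and 6.4] is that the Minty versions of the two associated Generalized Variational Inequalities (GVI) are solved to accuracy $\delta$ in $\mathcal O(\delta^{-4})$ iterations. Every player computes a subgradient at every iteration.

The known approaches fall into three groups. Let $N$ be the number of lower-level players and $n$ the largest number of variables that one of them controls.

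- Subgradient methods have the bound $\mathcal O(\delta^{-4})$, which extends to stochastic operators [6].
- Extragradient and reflected methods need $\mathcal O(\delta^{-2})$ iterations for Lipschitz operators [1, 5, 12]. Those that admit nonsmooth terms [1, 5] assume that exact proximal steps or resolvents are available. Computing each step afresh by cutting planes multiplies the count by a factor of order $n$, even when the step separates across players.
- Cutting-plane methods [10], applied to the whole Tikhonov subproblem, need $\mathcal O(Nn\ln(1/\delta))$ evaluations per player.

We show that the cost of the coupling and the cost of a player's nonsmooth term can be added instead of multiplied. Under the assumptions of [7], with a Lipschitz smooth part at the lower level and access to values of the nonsmooth terms,
$$\mathcal O\big(\delta^{-2}+n\ln^2(1/\delta)\big)$$
evaluations per player suffice for any $N$ (Theorem 4.2). For example, if $n\approx\delta^{-2}$ and $N\ge\delta^{-2}$, none of the three approaches above guarantees better than $\delta^{-4}$, whereas we obtain $\delta^{-2}\ln^2(1/\delta)$. If all players must be evaluated together, once per iteration as in [7], a variant needs $\mathcal O(\delta^{-2}\sqrt{n\ln(n/\delta)})$ iterations. The theorem also gives explicit bounds without Lipschitz continuity.

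We then determine, up to logarithms, the deterministic per-player complexity of the Lipschitz class for all $N\ge3$ and all $n$ (Theorem 5.1). In particular, the dependence on $n$ cannot be removed: once $n\ge\delta^{-4}$, the order obtained in [7] is optimal.

The main tool is a routine that replaces an arbitrary sequence of $T$ proximal steps on one function, at a cost of one value per step plus $\mathcal O(n\ln^2T)$ further evaluations for polynomially bounded inputs (Theorem 3.2). The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They minimize a decomposable convex function by cutting outer approximations of the block epigraphs at centroids of Gibbs measures, and they bound the sum of the calls over all blocks. We borrow this device, together with Gaussian weighting of the centroid [3] and the serious and null steps of bundle methods. A game has no common objective, and we want a bound for each player separately. For this purpose, we let each player raise a private temperature, paying for the increase with the progress made by its own extra evaluations. The outer loop uses the extrapolation of [9], and we add up the players' inequalities as in [13].

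Section 2 fixes the model and the oracle. Section 3 treats a single player, and section 4 the hierarchical problem. Section 5 contains the lower bounds.

## 2. The hierarchical model and the oracle

**2.1. The two levels.** Lower-level player $\nu=1,\dots,N$ solves
$$\operatorname{minimize}_{y^\nu}\ \theta^l_\nu(y^\nu,y^{-\nu})+\varphi^l_\nu(y^\nu)\quad\text{s.t.}\quad y^\nu\in Y_\nu\subseteq\mathbb R^{n_\nu}.$$
Let $Y\triangleq Y_1\times\dots\times Y_N\subseteq\mathbb R^p$, and let $E$ be the set of equilibria of this NEP. The upper level partitions the same variables, possibly in a different way. Its player $\mu=1,\dots,M$ solves
$$\operatorname{minimize}_{x^\mu}\ \theta^u_\mu(x^\mu,x^{-\mu})+\varphi^u_\mu(x^\mu)\quad\text{s.t.}\quad (x^\mu,x^{-\mu})\in E.$$
All functions $\theta$ are continuously differentiable. We keep the hypotheses of [7] throughout.

**Assumptions A.** Each $Y_\nu$ is nonempty, compact and convex. Each $\theta^l_\nu$ is convex in $y^\nu$, and each $\varphi^l_\nu$ is finite and convex. The map $A\triangleq[\nabla_{y^\nu}\theta^l_\nu]_{\nu=1}^N$ is monotone on $Y$.

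**Assumptions B.** Each $\theta^u_\mu$ is convex in $x^\mu$, and each $\varphi^u_\mu$ is finite and convex. The map $[\nabla_{x^\mu}\theta^u_\mu]_{\mu=1}^M$ is monotone on $Y$.

Put
$$\varphi(y)\triangleq\sum_\nu\varphi^l_\nu(y^\nu),\qquad F\triangleq A+\partial\varphi,\qquad G\triangleq[\nabla_{x^\mu}\theta^u_\mu+\partial\varphi^u_\mu]_{\mu=1}^M.$$
Both $F$ and $G$ are monotone and bounded on $Y$. A point $v\in Y$ lies in $E$ if and only if some $f_v\in F(v)$ satisfies $f_v^\top(y-v)\ge0$ for all $y\in Y$ [7, Proposition 3.2].

Fix positive upper bounds $D_\nu$ on the diameter of $Y_\nu$ and $S_\nu$ on the norms of the subgradients of $\varphi^l_\nu$ over $Y_\nu$. Fix positive upper bounds $\overline A$ and $\overline G$ on the norms of $A$ and $G$ over $Y$. Set
$$D\triangleq\Big(\sum_\nu D_\nu^2\Big)^{1/2},\qquad \overline S\triangleq\Big(\sum_\nu S_\nu^2\Big)^{1/2}.$$
Finally, fix $L,\omega\ge0$ such that
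$$\|A(y)-A(v)\|\le L\|y-v\|+\omega\qquad\forall y,v\in Y.\tag{2.1}$$
Condition (2.1) is not an additional assumption: by uniform continuity, every $\omega>0$ admits such an $L$. The Lipschitz case is $\omega=0$. It holds, for instance, when the $\theta^l_\nu$ are $C^2$.

**2.2. Approximate solutions and calls.** As in [7], a point $z\in Y$ is a *$\delta$-solution* if
$$f_v^\top(z-v)\le\delta\qquad\forall v\in Y,\ \forall f_v\in F(v),\tag{2.2}$$
$$g_v^\top(z-v)\le\delta\qquad\forall v\in E,\ \forall g_v\in G(v).\tag{2.3}$$
As $\delta\to0$, every accumulation point of $\delta$-solutions is a variational equilibrium of the GNEP [7, Theorems 4.3 and 5.1].

A *call* names one player and a point of $Y$. It returns the values of that player's two terms, the gradient of the smooth term in the player's own variables, and one subgradient of the nonsmooth term. The sets $Y_\nu$ and the bounds above are known. An iteration of [7] makes one call per player, although it does not use function values.

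We use the following case of [7, Proposition A.7].

**Lemma 2.1.** *Let $0<\delta\le\overline GD$ and $\eta\triangleq\delta/(2\overline GD)$. A point $z\in Y$ is a $\delta$-solution if*
$$(f_v+\eta g_v)^\top(z-v)\le\eta\delta\qquad\forall v\in Y,\ f_v\in F(v),\ g_v\in G(v).\tag{2.4}$$

*Proof.* Since $\eta\le1/2$, we have $f_v^\top(z-v)\le\eta\delta+\eta\overline GD\le\delta$. For $v\in E$, choose $f_v$ with $f_v^\top(z-v)\ge0$ and divide (2.4) by $\eta$. ∎

## 3. On the solution of a player's sequence of subproblems

In this section we work with a single player. Let $X\subseteq\mathbb R^n$ be compact and convex with diameter at most $\Delta>0$, and let $x_0\in X$. Let $\phi$ be a finite convex function whose subgradients on $X$ have norm at most $S>0$. At the cost of one evaluation, we normalize $\phi(x_0)=0$, so that $|\phi|\le S\Delta$ on $X$.

Fix $\rho>0$ and an integer $T\ge4$. In round $t=1,\dots,T$, the player receives a vector $d_t\in\mathbb R^n$, which may depend arbitrarily on the past, and then returns $x_t\in X$. Define
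$$\hat d_t\triangleq(d_t,S),\qquad W\triangleq\Delta\sum_{t=1}^T(\|d_t\|+3S),\qquad\Lambda\triangleq(n+2)\ln T,\qquad\tau_0\triangleq\frac{\rho\Delta^2}{\Lambda}.$$

**3.1. Gibbs measures on outer approximations.** Let
$$Z\triangleq X\times[-\Delta,2\Delta],\qquad K\triangleq\{(x,r)\in Z:\phi(x)\le Sr\},\qquad R(u)\triangleq\frac\rho2\|u-(x_0,0)\|^2.$$
Let $\lambda$ be the uniform probability measure on $Z$, taken within its affine hull. Since $K\supseteq X\times[\Delta,2\Delta]$, we have $\lambda(K)\ge1/3$. Moreover, for $u,u'\in Z$,
$$0\le R(u)\le\tfrac52\rho\Delta^2,\qquad|\hat d_t^\top(u-u')|\le\Delta(\|d_t\|+3S).\tag{3.1}$$

A *state* is a triple $\sigma=(w,C,\tau)$, where $w\in\mathbb R^{n+1}$, the set $C$ is closed and convex with $K\subseteq C\subseteq Z$, and $\tau>0$ is the *temperature*. Its potential is
$$V(\sigma)\triangleq-\tau\ln\int_C e^{-(w^\top u+R(u))/\tau}\,d\lambda(u).$$
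Let $\pi_\sigma$ be the probability measure on $C$ with density proportional to the integrand, and let $c(\sigma)$ be its mean. The initial state $\sigma_0\triangleq(0,Z,\tau_0)$ satisfies $V(\sigma_0)\ge0$.

A *test point* for $\sigma$ is any $u=(x,r)\in Z$ with $\|u-c(\sigma)\|\le\Delta/T$. One value of $\phi$ gives
$$q(u)\triangleq\phi(x)-Sr-2S\Delta/T.$$
If $q(u)>0$, we also request $\xi\in\partial\phi(x)$ and form the half-space
$$H(u)\triangleq\{(x',r'):\phi(x)+\xi^\top(x'-x)\le Sr'\}\supseteq K.$$

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}(\pi,\pi')\triangleq\sup_B|\pi(B)-\pi'(B)|$. The next lemma is proved in Appendix A.2.

**Lemma 3.1.** *Let $\sigma=(w,C,\tau)$ be a state.*

**a)** *If $\sigma'=(w',C',\tau')$ is a state with $C'\subseteq C$ and $\tau'\ge\tau$, then*
$$V(\sigma')-V(\sigma)-(w'-w)^\top c(\sigma')\ \ge\ \tau\,\mathrm{KL}(\pi_{\sigma'}\|\pi_\sigma)\ \ge\ \frac\rho2\|c(\sigma')-c(\sigma)\|^2.$$

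**b)** *For every $u\in K$,*
$$V(\sigma)\le\max\{w^\top u':u'\in u+(K-u)/T\}+\tfrac52\rho\Delta^2+\Lambda\tau.$$

**c)** *If $u$ is a test point for $\sigma$ and $q(u)>0$, then*
$$\operatorname{dist}(c(\sigma),H(u))\ge\frac{q(u)}{\sqrt2S},\qquad\pi_\sigma(H(u))\le1-\frac1e.$$

**3.2. Two routines.** Both routines start from $\sigma_0$ and carry their state from one round to the next.

**Routine I (round $t$).** Set $b\leftarrow1$. While $b>0$, perform the following *pass* from the current state $\sigma=(w,C,\tau)$.

1. Choose $\beta\in(0,b]$ so that the trial state $\sigma'=(w+\beta\hat d_t,C,\tau)$ satisfies $\mathrm{TV}(\pi_{\sigma'},\pi_\sigma)\le1/4$ and, if $\beta<b$, also $\mathrm{TV}(\pi_{\sigma'},\pi_\sigma)\ge1/5$.
2. Choose a test point $u$ for $\sigma'$ and compute $q(u)$.
3. If $q(u)\le0$ (*serious pass*), record $u$ and set $w\leftarrow w+\beta\hat d_t$ and $b\leftarrow b-\beta$. Otherwise (*null pass*), set $C\leftarrow C\cap H(u)$.
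4. If $b>0$, set $\tau\leftarrow\big(1+\frac1{32\Lambda}\big)\tau$.

Among the points recorded in this round, let $u_t=(x_t,r_t)$ minimize $\hat d_t^\top u$. Return $x_t$.

Step 1 is always possible, because the total variation is continuous in $\beta$ and vanishes at $\beta=0$. We call a pass *extra* if it ends with $b>0$. Subgradients are requested only in null passes, all of which are extra.

**Routine II (round $t$).** Set $w\leftarrow w+\hat d_t$ and choose a test point $u_t=(x_t,r_t)$ for $(w,C,\tau_0)$. If $q(u_t)>0$, set $C\leftarrow C\cap H(u_t)$. Return $x_t$.

Both routines satisfy an inequality of the kind given by exact proximal steps with stepsize $1/\rho$.

**Theorem 3.2.** **a)** *Every round of Routine I terminates, and the total number of extra passes is at most*
$$33\Lambda\ln\Big(5+\frac W{\rho\Delta^2}\Big).$$

**b)** *Consider Routine I with any $\rho>0$, or Routine II with $\rho\ge6S\sqrt\Lambda/\Delta$. For every $v\in X$,*
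$$\sum_{t=1}^T\big[d_t^\top(x_t-v)+\phi(x_t)-\phi(v)\big]\le4\rho\Delta^2+\frac{2W}T-\frac\rho{16}\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|^2.\tag{3.2}$$

*Proof.* **Progress in one pass.** Suppose a pass of Routine I in round $t$ leads from $\sigma$, with temperature $\tau$, to $\sigma^+$, with temperature $\tau^+$. We claim that
$$V(\sigma^+)-V(\sigma)\ge2\Lambda(\tau^+-\tau)+\begin{cases}\beta\,\hat d_t^\top c(\sigma')&\text{in a serious pass,}\\0&\text{in a null pass.}\end{cases}\tag{3.3}$$
If the pass is not extra, it is serious and $\tau^+=\tau$, so Lemma 3.1 a) gives (3.3).

In an extra pass, $2\Lambda(\tau^+-\tau)=\tau/16$. Step 4 does not decrease $V$, again by Lemma 3.1 a), so it suffices to examine step 3. If the pass is serious, then $\beta<b$, and Pinsker's inequality gives $\mathrm{KL}(\pi_{\sigma'}\|\pi_\sigma)\ge2/25>1/16$. Now (3.3) follows from Lemma 3.1 a). If the pass is null, step 1 and Lemma 3.1 c) give $\pi_\sigma(H(u))\le1-1/e+1/4$. The cut therefore increases $V$ by
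$$-\tau\ln\pi_\sigma(H(u))\ge\tau\Big(\frac1e-\frac14\Big)>\frac\tau{16}.$$
This proves (3.3).

**Proof of a).** Let $(w,C,\tau)$ be the state after any finite number of passes. Let $j$ index the serious passes made so far, with round $t(j)$, step $\beta_j$ and trial mean $c^j$. Then $w=\sum_j\beta_j\hat d_{t(j)}$, and the steps within one round sum to at most $1$. Summing (3.3) and using Lemma 3.1 b),
$$\sum_j\beta_j\hat d_{t(j)}^\top c^j+2\Lambda(\tau-\tau_0)\le V(w,C,\tau)\le\max_{u\in K}w^\top u+\tfrac52\rho\Delta^2+\Lambda\tau.$$
By (3.1) and $\Lambda\tau_0=\rho\Delta^2$, it follows that $\tau/\tau_0\le5+W/(\rho\Delta^2)$. Only the vectors received so far enter this estimate. Each extra pass increases $\ln\tau$ by
$$\ln\Big(1+\frac1{32\Lambda}\Big)\ge\frac1{32\Lambda+1}\ge\frac1{33\Lambda}.$$
This proves both termination and the bound.

**Proof of b).** Let $c_t$ be the mean of the state for which $u_t$ was a test point, and put
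$$m_t\triangleq\hat d_t^\top u_t-\|\hat d_t\|\Delta/T,\qquad q_t\triangleq\max\{q(u_t),0\}.$$
Let $\bar\sigma=(\bar w,\bar C,\bar\tau)$ be the final state, so that $\bar w=\sum_t\hat d_t$. We first show, for each routine, that
$$\sum_{t=1}^T(m_t+q_t)+\frac\rho8\sum_{t=1}^{T-1}\|c_{t+1}-c_t\|^2\le V(\bar\sigma)-\Lambda(\bar\tau-\tau_0).\tag{3.4}$$

*Routine I.* Here $q_t=0$. Let $\sigma_t$ be the state at the end of round $t$, with temperature $\tau_t$, and set $\Gamma_t\triangleq V(\sigma_t)-V(\sigma_{t-1})-m_t$.

By the choice of $u_t$, the trial state $\sigma'$ of every serious pass of round $t$ satisfies $\hat d_t^\top c(\sigma')\ge m_t$. This applies in particular to $\sigma_t$, which is the trial state of the last pass. The serious steps of the round sum to $1$, so (3.3) gives
$$\Gamma_t\ge2\Lambda(\tau_t-\tau_{t-1}).\tag{3.5}$$
Next, apply Lemma 3.1 a) twice: from $\sigma_{t-1}$ to the trial state that produced $u_t$, and from that state to $\sigma_t$. The two increments of $w$ are $a\hat d_t$ and $(1-a)\hat d_t$ for some $a\in(0,1]$. Since $\hat d_t^\top c_t\ge m_t$ and $\hat d_t^\top c(\sigma_t)\ge m_t$, we obtain
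$$\Gamma_t\ge\frac\rho2\Big(\|c_t-c(\sigma_{t-1})\|^2+\|c(\sigma_t)-c_t\|^2\Big).$$
Pairing the two terms that contain $c(\sigma_t)$ gives
$$\sum_{t=1}^T\Gamma_t\ge\frac\rho4\sum_{t=1}^{T-1}\|c_{t+1}-c_t\|^2.$$
Averaging this inequality with the sum of (3.5), and using $V(\sigma_0)\ge0$, proves (3.4).

*Routine II.* Now let $\sigma_t$ be the state tested in round $t$, let $\sigma_{T+1}\triangleq\bar\sigma$, and set $\Gamma_t\triangleq\tau_0\mathrm{KL}(\pi_{\sigma_{t+1}}\|\pi_{\sigma_t})$. By Lemma 3.1 a) and $\hat d_t^\top c_t\ge m_t$,
$$V(\bar\sigma)\ge\sum_{t=1}^T(m_t+\Gamma_t),\qquad\Gamma_t\ge\frac\rho2\|c(\sigma_{t+1})-c(\sigma_t)\|^2.$$
If $q_t>0$, then $\pi_{\sigma_{t+1}}$ is supported in $H(u_t)$. Lemma 3.1 c) and fact (iv) of Appendix A.1 then give
$$\Gamma_t\ge\frac{\rho q_t^2}{4S^2}\qquad\text{and}\qquad\Gamma_t\ge-\tau_0\ln\Big(1-\frac1e\Big)\ge\frac49\tau_0.$$
Taking the geometric mean, $\Gamma_t\ge\rho\Delta q_t/(3S\sqrt\Lambda)\ge2q_t$. Hence, in all cases,
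$$\Gamma_t\ge q_t+\frac\rho4\|c(\sigma_{t+1})-c(\sigma_t)\|^2.$$
Since $\bar\tau=\tau_0$, (3.4) follows.

*Conclusion.* Let $\hat v\triangleq(v,\phi(v)/S)\in K$. Since $\|\hat d_t\|\le\|d_t\|+S$,
$$\begin{aligned}d_t^\top(x_t-v)+\phi(x_t)-\phi(v)&=\hat d_t^\top(u_t-\hat v)+q(u_t)+\frac{2S\Delta}T\\&\le m_t+q_t-\hat d_t^\top\hat v+\frac{\Delta(\|d_t\|+3S)}T.\end{aligned}$$
By Lemma 3.1 b) and (3.1), $V(\bar\sigma)\le\bar w^\top\hat v+W/T+\frac52\rho\Delta^2+\Lambda\bar\tau$. Together with (3.4), this bounds the left-hand side of (3.2) by
$$\frac72\rho\Delta^2+\frac{2W}T-\frac\rho8\sum_{t=1}^{T-1}\|c_{t+1}-c_t\|^2.$$
Finally, $\|x_{t+1}-x_t\|^2\le2\|c_{t+1}-c_t\|^2+8\Delta^2/T^2$, which yields (3.2). ∎

## 4. On the solution of the upper-level GNEP

Each lower-level player now runs a private copy of one of the routines, and all players use the same one. Given $\eta>0$ and an integer $T\ge4$, define
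$$B\triangleq\overline A+\eta\overline G,\qquad\Omega\triangleq\omega+2\eta\overline G,\qquad\bar\rho\triangleq32L+\frac{B+\Omega\sqrt T}D,$$
$$\kappa_\nu\triangleq\begin{cases}1&\text{for Routine I,}\\6\sqrt{(n_\nu+2)\ln T}&\text{for Routine II,}\end{cases}\qquad\rho_\nu\triangleq\bar\rho+\frac{\kappa_\nu S_\nu}{D_\nu},\qquad\Sigma\triangleq\sum_\nu\kappa_\nu S_\nu D_\nu.$$
Player $\nu$ uses the data $(X,\phi,\Delta,S,\rho)=(Y_\nu,\varphi^l_\nu,D_\nu,S_\nu,\rho_\nu)$ and any base point in $Y_\nu$.

**Algorithm 4.1.** Set $\tilde h_{-1}=\tilde h_0=0$. For $t=1,\dots,T$:

1. Set $d_t\leftarrow2\tilde h_{t-1}-\tilde h_{t-2}$. Each player $\nu$ passes $d_t^\nu$ to its routine and obtains $y_t^\nu$.
2. Take $g_t\in G(y_t)$ and set $h_t\leftarrow A(y_t)+\eta g_t$.
3. Let $\tilde h_t^\nu$ be the projection of $h_t^\nu$ onto the ball with center $0$ and radius $R_\nu\triangleq TBD_\nu/D$.

Return $z_T\triangleq\frac1T\sum_{t=1}^Ty_t$.

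The truncation in step 3 keeps the number of players out of the logarithm in Theorem 3.2 a). We first bound the error in the Tikhonov subproblem.

**Theorem 4.1.** *Under Assumptions A and B, with either routine, for all $v\in Y$, $f_v\in F(v)$ and $g_v\in G(v)$,*
$$(f_v+\eta g_v)^\top(z_T-v)\le\varepsilon_T\triangleq\frac{128LD^2+14BD+10\Sigma}T+\frac{12\Omega D}{\sqrt T}.$$

*Proof.* Put $a_t\triangleq\|y_{t+1}-y_t\|$. We have $\|\tilde h_t\|\le\|h_t\|\le B$, and therefore $\sum_\nu D_\nu\|d_t^\nu\|\le3BD$. Summing (3.2) over the players gives
$$\sum_{t=1}^T\big[d_t^\top(y_t-v)+\varphi(y_t)-\varphi(v)\big]\le4\bar\rho D^2+10\Sigma+6BD-\frac{\bar\rho}{16}\sum_{t=1}^{T-1}a_t^2.\tag{4.1}$$

Let $b_t\triangleq\tilde h_t-\tilde h_{t-1}$. Then $b_0=0$ and $\tilde h_t-d_t=b_t-b_{t-1}$. Also $\|b_1\|\le B$ and $\|b_T\|\le2B$. Since projections are nonexpansive, (2.1) gives $\|b_t\|\le La_{t-1}+\Omega$ for $t\ge2$. Summation by parts yields
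$$\begin{aligned}\sum_{t=1}^T(\tilde h_t-d_t)^\top(y_t-v)&=b_T^\top(y_T-v)+\sum_{t=1}^{T-1}b_t^\top(y_t-y_{t+1})\\&\le3BD+\sum_{t=1}^{T-1}(La_t^2+\Omega a_t).\end{aligned}\tag{4.2}$$

Next, $\|h_t^\nu-\tilde h_t^\nu\|=\max\{\|h_t^\nu\|-R_\nu,0\}\le\|h_t^\nu\|^2/(4R_\nu)$. Hence
$$\sum_{t=1}^T(h_t-\tilde h_t)^\top(y_t-v)\le\sum_{t=1}^T\sum_\nu\frac{D_\nu\|h_t^\nu\|^2}{4R_\nu}\le\frac{BD}4.\tag{4.3}$$

Since $\bar\rho\ge32L$ and $\bar\rho\ge\Omega\sqrt T/D$,
$$La_t^2+\Omega a_t-\frac{\bar\rho}{16}a_t^2\le\Omega a_t-\frac{\bar\rho}{32}a_t^2\le\frac{8\Omega^2}{\bar\rho}\le\frac{8\Omega D}{\sqrt T}.$$
Adding (4.1)–(4.3) and substituting the value of $\bar\rho$, we obtain
$$\sum_{t=1}^T\big[h_t^\top(y_t-v)+\varphi(y_t)-\varphi(v)\big]\le T\varepsilon_T.$$
By monotonicity of $A$ and $G$ and convexity of $\varphi$, the $t$-th summand is at least $(f_v+\eta g_v)^\top(y_t-v)$. Dividing by $T$ proves the claim. ∎

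We can now state the main result.

**Theorem 4.2.** *Let Assumptions A and B hold, and let $L,\omega$ satisfy (2.1). Let $0<\delta\le\overline GD$, $\eta=\delta/(2\overline GD)$ and $Q\triangleq128LD^2+14\overline AD+10\Sigma$. If*
$$T\ge\max\left\{\frac{6Q\overline GD}{\delta^2},\ \Big(\frac{93\,\overline GD}\delta\Big)^2,\ \Big(\frac{72\,\omega\overline GD^2}{\delta^2}\Big)^2\right\},\tag{4.4}$$
*then $z_T$ is a $\delta$-solution. Each upper-level player receives $T$ calls. Moreover:*

**a)** *With Routine I, lower-level player $\nu$ computes at most*

- *$T$ partial gradients of $\theta^l_\nu$,*
- *$T+100(n_\nu+2)\ln^2T$ values of $\varphi^l_\nu$,*
- *$100(n_\nu+2)\ln^2T$ subgradients of $\varphi^l_\nu$.*

*If $\omega=0$, then (4.4) holds for some $T=\mathcal O(\delta^{-2})$.*

**b)** *With Routine II, the method makes $T+1$ simultaneous calls to all players. If $\omega=0$, $\delta\le1/2$ and $n=\max_\nu n_\nu$, then (4.4) holds for some $T=\mathcal O\big(\delta^{-2}\sqrt{n\ln(n/\delta)}\big)$.*

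*The implied constants depend only on $L,\overline A,\overline S,\overline G$ and $D$.*

*Proof.* Since $T\ge4$,
$$\frac{\varepsilon_T}\eta=\frac Q{\eta T}+\frac{14\overline GD}T+\frac{24\overline GD}{\sqrt T}+\frac{12\omega D}{\eta\sqrt T}\le\frac Q{\eta T}+\frac{31\overline GD}{\sqrt T}+\frac{12\omega D}{\eta\sqrt T}.$$
By (4.4), each of the last three terms is at most $\delta/3$. Theorem 4.1 and Lemma 2.1 show that $z_T$ is a $\delta$-solution.

For a), note that $\|d_t^\nu\|\le3R_\nu$. The quantity $W$ of player $\nu$ therefore satisfies
$$W\le3TD_\nu(R_\nu+S_\nu)\le3T^2D_\nu^2\Big(\frac BD+\frac{S_\nu}{D_\nu}\Big)\le3T^2\rho_\nu D_\nu^2.$$
Since $5+3T^2\le T^3$, Theorem 3.2 a) allows at most $99(n_\nu+2)\ln^2T$ extra passes. Each uses one value and at most one subgradient. The other $T$ passes and the normalization use one value each. The order of $T$ follows from $\Sigma\le\overline SD$.

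For b), after the normalization, all evaluations of iteration $t$ take place at $y_t$. The order of $T$ follows from $\Sigma\le6\overline SD\sqrt{(n+2)\ln T}$. ∎

*Remark 4.3.* The proof uses only monotonicity and boundedness of $G$. In particular, the upper-level players may control any number of variables.

*Remark 4.4.* Between calls, the routines work with explicitly known log-concave densities in at most $n_\nu+1$ variables. They need means to accuracy $D_\nu/T$ and total variation distances to constant accuracy, and such quantities can be estimated by sampling [8]. This work is much heavier than a projection, and we make no claim about running time. When exact proximal maps are cheap, methods such as [5] remain the natural choice.

## 5. Matching complexity bounds

Consider the problems satisfying Assumptions A and B that have at most $N$ lower-level players, each with at most $n$ variables, and for which
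$$\omega=0,\qquad L=\overline A=\overline S=\overline G=D=4$$
are valid bounds. The oracle may use any subgradient selection. The *cost* of a run is the largest number of calls received by one player, at either level. Let $\mathcal C(N,n,\delta)$ be the smallest worst-case cost of a deterministic method that returns a $\delta$-solution on this class.

The lower bounds below use resisting oracles in the manner of Nemirovski and Yudin [11]. The first construction is classical.

**Theorem 5.1.** *There are absolute constants $c,c'>0$ such that, for all $N\ge3$, $n\ge1$ and $0<\delta\le1/18$,*
$$c\,\Xi\le\mathcal C(N,n,\delta)\le c'\,\Xi\ln^2(1/\delta),\qquad\Xi\triangleq\min\{Nn,\ \delta^{-2}+n,\ \delta^{-4}\}.$$
*If $n\ln^2(1/\delta)\le\delta^{-2}\le Nn$, then $\mathcal C(N,n,\delta)=\Theta(\delta^{-2})$.*

*Proof.* The three upper bounds are listed in Table 1. Routine I becomes deterministic if we use exact means and take the largest admissible $\beta$.

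| Method | Calls per player |
|---|---|
| Center of gravity on $Y$ (Appendix A.3) | $\mathcal O(Nn\ln(1/\delta))$ |
| Algorithm 4.1 with Routine I | $\mathcal O(\delta^{-2}+n\ln^2(1/\delta))$ |
| [7, Theorem 5.2] with $\gamma_k=k^{-1/2}$, $\eta_k=k^{-1/4}$ | $\mathcal O(\delta^{-4})$ |

*Table 1. Upper bounds for the three regimes.*

For the lower bound we distinguish two cases.

**Case $n<\delta^{-2}$.** Let $m\triangleq\min\{Nn,\lceil\delta^{-2}\rceil-1\}$, so that $m\ge\Xi/4$. Distribute the coordinates of $Y=[-m^{-1/2},m^{-1/2}]^m$ among the lower-level players, and give these players zero payoffs. Then $E=Y$. A single upper-level player minimizes $\varphi^u(y)=\max_i\varsigma_iy_i$, with signs $\varsigma_i$ still to be chosen.

At each call to this player at a point $y$, pick an index $i$ that maximizes $|y_i|$ among those with unfixed sign, and fix $\varsigma_i$ so that $\varsigma_iy_i=|y_i|$. Whatever the remaining signs are, the maximum is attained at a fixed index. Answer with the maximizing index that was fixed first.

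If the method outputs $z$ after fewer than $m$ such calls, some sign $\varsigma_i$ is still free. Choose it so that $\varsigma_iz_i\ge0$. At $v=-m^{-1/2}\varsigma$ all pieces are active, and the $i$-th piece gives $g_v^\top(z-v)\ge m^{-1/2}>\delta$. Thus $\mathcal C\ge m$. Together with Table 1, this also proves the last assertion of the theorem.

**Case $n\ge\delta^{-2}$.** Let $\gamma\triangleq3\delta\le1/6$ and $m\triangleq\min\{\lfloor n/2\rfloor,\lfloor\gamma^{-4}\rfloor\}$. Since $\Xi\le2\min\{n,\delta^{-4}\}$, we have $m\ge\Xi/324$.

Use three lower-level players with $y=(s,x,\zeta)$, where $s\in[-1,1]$ and $x,\zeta$ lie in the unit ball of $\mathbb R^n$. A single upper-level player minimizes $s$. Suppose that a method has cost at most $m/16$. It then makes $k\le m/4$ calls in total, at points $(s_j,x_j,\zeta_j)$.

At call $j$, choose a unit vector $b_j$ orthogonal to $x_1,\dots,x_j$ and to $b_1,\dots,b_{j-1}$. Answer according to
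$$\theta^l_1=s^2/2,\qquad\theta^l_2=\theta^l_3=0,\qquad\varphi^l_1=\varphi^l_3=0,\qquad\varphi^l_2(x)=\max_{i\le j}b_i^\top x,$$
using the smallest maximizing index for the subgradient.

Let $z=(\bar s,\bar x,\bar\zeta)$ be the output. Since $m+k\le n$, we can extend $b_1,\dots,b_k$ to an orthonormal family $b_1,\dots,b_m$ whose new members are orthogonal to all $x_j$. We can also choose a unit vector $a$ orthogonal to $\zeta_1,\dots,\zeta_k$ and $\bar\zeta$. Define
$$\varphi^l_2(x)\triangleq\max_{i\le m}b_i^\top x,\qquad b\triangleq-\frac1{\sqrt m}\sum_{i=1}^mb_i,\qquad\chi(x)\triangleq\max\{2b^\top x-1,0\}.$$
Keep $\varphi^l_1=\varphi^l_3=0$, and consider two choices of the smooth terms:
$$\begin{array}{llll}\text{Game 1:}&\theta^l_1=\frac12s^2+\gamma s\chi(x)^3,&\theta^l_2=\frac3{40}\gamma^2\chi(x)^6,&\theta^l_3=0;\\[4pt]\text{Game 2:}&\theta^l_1=\frac12s^2-2s\,a^\top\zeta,&\theta^l_2=0,&\theta^l_3=\frac12(a^\top\zeta)^2.\end{array}$$

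*Both games belong to the class.* Each payoff is convex in the player's own variables. In the coordinates $(s,b^\top x)$ for Game 1 and $(s,a^\top\zeta)$ for Game 2, the only nonzero block of the Jacobian of $A$ is
$$\begin{pmatrix}1&2\alpha\\0&\alpha^2\end{pmatrix}.$$
Here $\alpha=3\gamma\chi(x)^2\in[0,1/2]$ in Game 1, and $\alpha=-1$ in Game 2. The quadratic form of this matrix is a perfect square, and its norm is at most $\sqrt6$. Hence $A$ is monotone and $4$-Lipschitz on $Y$. Also $\|A\|\le\sqrt{10}$ on $Y$, the diameter of $Y$ is $\sqrt{12}$, and both $G$ and the subgradients of $\varphi^l_2$ have norm at most $1$.

*Both games produce the recorded answers.* We have $b_i^\top x_j=0$ for all $i\ge j$, so the answers about $\varphi^l_2$ are unchanged. Furthermore, $b^\top x_j\le\sqrt{k/m}\le1/2$, so $\chi(x_j)=0$. Finally, $a^\top\zeta_j=0$. The method therefore outputs $z$ in both games.

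*The point $z$ cannot be a $\delta$-solution of both.* In Game 1, we have $\varphi^l_2(x)\ge-b^\top x/\sqrt m$, with equality at $x=b$. The function
$$t\mapsto\tfrac3{40}\gamma^2\max\{2t-1,0\}^6-t/\sqrt m$$
is nonincreasing for $t\le1$, because its derivative there is at most $\frac9{10}\gamma^2-m^{-1/2}\le0$. Thus $x=b$ is optimal for player 2, and $(-\gamma,b,0)\in E$. Condition (2.3) gives $\bar s+\gamma\le\delta$, that is, $\bar s\le-2\delta$.

In Game 2, take $v=(1,\bar x,a)$. Then $A(v)=(-1,0,a)$, and every $f_v\in F(v)$ satisfies
$$f_v^\top(z-v)=-(\bar s-1)+a^\top(\bar\zeta-a)=-\bar s.$$
Condition (2.2) gives $\bar s\ge-\delta$, a contradiction. Hence $\mathcal C>m/16$. ∎

## 6. Conclusions

For the hierarchical games of [7], with a Lipschitz smooth part at the lower level and access to values and subgradients, we have shown the following.

1. The order $\delta^{-2}$ known for proximal methods can be reached without a proximal oracle. The nonsmooth term of lower-level player $\nu$ adds only $\mathcal O(n_\nu\ln^2(1/\delta))$ calls (Theorem 4.2 a)).
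2. With simultaneous calls only, $\mathcal O(\delta^{-2}\sqrt{n\ln(n/\delta)})$ iterations suffice (Theorem 4.2 b)).
3. For $N\ge3$, the deterministic per-player complexity is $\min\{Nn,\delta^{-2}+n,\delta^{-4}\}$ up to logarithms (Theorem 5.1).

We have not settled the exact logarithmic factors, the optimality of the bound in item 2, or whether the same guarantees can be obtained with inexpensive iterations.

## Appendix A. Additional results

**A.1. Known facts on probability measures.** We apply the following facts within the affine hull of the support.

(i) For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ (Grünbaum's inequality; see [8, Lemma 5.12]).

(ii) If a probability density is the product of a log-concave function and $e^{-a\|u\|^2/2}$ with $a>0$, then its covariance is at most $I/a$ [2, Theorem 5.1].

(iii) $\mathrm{KL}(\pi'\|\pi)\ge2\,\mathrm{TV}(\pi',\pi)^2$ (Pinsker's inequality).

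(iv) For bounded $\psi$, $\mathrm{KL}(\pi'\|\pi)\ge\mathbb E_{\pi'}\psi-\ln\mathbb E_\pi e^\psi$. If $\pi'(B)=1$, then $\mathrm{KL}(\pi'\|\pi)\ge-\ln\pi(B)$. Both statements follow from Jensen's inequality.

**A.2. Proof of Lemma 3.1.** **a)** Write $\pi,\pi'$ for the two measures and $c,c'$ for their means. On $C$,
$$\tau\ln\frac{d\pi}{d\lambda}(u)=V(\sigma)-w^\top u-R(u),$$
and the analogous identity holds for $\sigma'$ on $C'$. Integrating both identities against $\pi'$ and subtracting gives
$$V(\sigma')-V(\sigma)-(w'-w)^\top c'=\tau\,\mathrm{KL}(\pi'\|\pi)+(\tau'-\tau)\,\mathrm{KL}(\pi'\|\lambda).$$
This proves the first inequality.

The function $\Psi(a)\triangleq\ln\mathbb E_\pi e^{a^\top(u-c)}$ and its gradient vanish at $0$. Its Hessian at $a$ is the covariance of $\pi_{(w-\tau a,C,\tau)}$, which is at most $(\tau/\rho)I$ by (ii). Hence $\Psi(a)\le\tau\|a\|^2/(2\rho)$. By (iv),
$$\mathrm{KL}(\pi'\|\pi)\ge a^\top(c'-c)-\frac{\tau\|a\|^2}{2\rho}.$$
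Choosing $a=\rho(c'-c)/\tau$ proves the second inequality.

**b)** The set $u+(K-u)/T$ lies in $K\subseteq C$ and has $\lambda$-measure at least $T^{-(n+1)}/3\ge e^{-\Lambda}$. Restrict the integral defining $V$ to this set and use (3.1).

**c)** The affine function $\ell(x',r')\triangleq\phi(x)+\xi^\top(x'-x)-Sr'$ is $\sqrt2S$-Lipschitz, and $\ell(u)=q(u)+2S\Delta/T$. Thus $\ell(c(\sigma))\ge q(u)>0$. Since $H(u)=\{\ell\le0\}$, the distance bound follows. The half-space $\{\ell\ge\ell(c(\sigma))\}$ is disjoint from $H(u)$ and has probability at least $1/e$ by (i). ∎

**A.3. The center of gravity bound.** We recall this standard argument for completeness; see [10, 11]. Take $\eta$ as in Lemma 2.1, and put $\varepsilon=\eta\delta$ and $s=\varepsilon/\big((\overline A+\overline S+\eta\overline G)D\big)<1$. Starting from $P_1=Y$, let $y_t$ be the centroid of $P_t$, take $h_t\in F(y_t)+\eta G(y_t)$, and set
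$$P_{t+1}=\{v\in P_t:h_t^\top(v-y_t)\le0\}.$$
If $h_t^\top(v-y_t)$ vanishes on $Y$, then $y_t$ satisfies (2.4) by monotonicity. Otherwise, each cut removes at least a fraction $1/e$ of the volume. After $k>3p\ln(1/s)$ steps, we have $\operatorname{vol}P_{k+1}<s^p\operatorname{vol}Y$.

For every $v\in Y$, some point $v'\in v+s(Y-v)$ has therefore been cut off at some step $t\le k$. For this $t$,
$$h_t^\top(y_t-v)<h_t^\top(v'-v)\le\varepsilon.$$
By the minimax theorem, there are convex weights $\alpha_t$ such that $\sum_t\alpha_th_t^\top(y_t-v)\le\varepsilon$ for all $v\in Y$. They can be found without further calls. By monotonicity, $z=\sum_t\alpha_ty_t$ satisfies (2.4). Since $p\le Nn$, the cost is $\mathcal O(Nn\ln(1/\delta))$. ∎
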